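# Convex Fitting and Dendrograms for Softmax-Gated Mixture of Experts: Root-N Recovery Without a Bound on the Number of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order of a softmax-gated Gaussian mixture of experts (SGMoE) can be chosen by merging the atoms of one over-specified fit. Existing theory for this approach needs (i) the global maximizer of a non-concave likelihood, (ii) a fixed upper bound on the number of experts, and (iii) Gaussian noise and clean data. We remove all three requirements, provided that one expert has a slope shared by no other. Our main result is an inverse bound, valid for fits of any width, in which weight decay on the router restores the identifiability of gates and slopes. It implies that one convex quadratic program, followed by one dendrogram, finds the number of experts and estimates their parameters at rate $N^{-1/2}$. No minimum separation is needed, and each expert may have its own unknown sub-Gaussian noise law. For Gaussian experts with nonzero slopes, the method tolerates covariate-free contamination of any law and any proportion below one, with error $N^{-1/2+o(1)}$. We also show that every stationary mixing measure of the weight-decayed likelihood gives the correct order and a near-parametric rate after merging.

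## 1 INTRODUCTION

**Mixture of Experts: Fit Once, Then Merge.** A mixture of experts combines several regression models through a gate that depends on the input (Jacobs et al., 1991). The number of experts is usually chosen by training one model of each size. Do et al. (2025), building on Do et al. (2024), proposed to fit a single over-specified SGMoE, merge its atoms along a dendrogram, and select a level. Their guarantees concern the global maximum likelihood estimator (MLE) with a fixed number $K\ge K_0$ of atoms, whose weights are bounded below. Their experiments initialize EM near the truth and suggest robustness to Laplace contamination, for which no theorem is given.

**Parameter Estimation: from Bounded to Unbounded Width.** Rates for over-specified mixtures come from inverse bounds, which control a parameter loss by a distance between densities (Ho and Nguyen, 2016; Manole and Ho, 2022; Nguyen et al., 2023). Zhang and Zhang (2026) determined the algebraic exponents in these losses. They also showed that copying every expert with a common gate shift preserves the density, so the usual softmax inverse bounds fail once the fit has room for such copies. None of our proofs uses those bounds. At infinite width, Okazaki and Yano (2026) studied the nonparametric MLE of a softmax mixture, and Le et al. (2026) studied how differential relations in a mixture kernel obstruct identifiability.

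**Computation: Spectral, Gradient, and Convex Methods.** Makkuva et al. (2019) learn a softmax mixture of known order under Gaussian covariates, with gates orthogonal to the experts. Candocia et al. (2026) analyze gradient EM for well-separated Gaussian gates. For mixtures without gates, convex programs over mixing measures are well established (Lindsay, 1983; Fox et al., 2011). Giard et al. (2025) obtain order-free recovery of Gaussian mixtures with unknown variances in this way, under a separation condition.

**Misspecification: Unknown Noise Laws.** Mixtures of regressions with unspecified errors were studied by Hunter and Young (2012) and Kitamura and Laage (2018). For softmax gates, Oh et al. (2026) prove consistency when the order is known and the errors are Gaussian scale mixtures.

**Contributions.** We prove an inverse bound whose constants depend neither on the number of fitted atoms nor on their weights (Theorem 1). It yields a convex estimator that recovers the order and attains the parametric rate under unknown noise laws (Theorem 2). It also yields consistent order selection under contamination (Theorem 3) and a guarantee for all stationary points of a penalized likelihood (Theorem 4). To our knowledge, this is the first convex program with a recovery guarantee for softmax-gated mixtures. We also know of no earlier root-$N$ result for them when both the order and the noise laws are unknown.

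*Table 1: Guarantees for merged estimators.*

| Result | Optimization | Bound on $K_0$ | Data | Error |
|---|---|---|---|---|
| Do et al. (2025), as stated | global MLE | required | Gaussian noise | $(\log N/N)^{1/2}$ |
| Theorem 2 | convex | none | any sub-Gaussian noise | $N^{-1/2}$ |
| Theorem 3(a) | convex | none | Gaussian noise, covariate-free contamination | $N^{-1/2+o(1)}$ |
| Theorem 3(b) | convex | none | fraction $\epsilon$ adversarial | $N^{-1/2}+\epsilon^{1-o(1)}$ |
| Theorem 4 | any stationary measure | none | Gaussian-mixture noise | $N^{-1/2}(\log N)^{D+3/2}$ |

**Setting.** The covariate $x$ has an absolutely continuous law $P^x$ on a bounded set $\mathcal X\subset\mathbb R^D$. Given $x$,
$$
y=a_k^\top x+\eta,\quad \eta\sim F_k,\qquad\text{with probability }\frac{w_ke^{\omega_k^\top x}}{\sum_{j=1}^{K_0}w_je^{\omega_j^\top x}},\quad k\in[K_0].\tag{1}
$$
The unknown law $F_k$ satisfies $\int e^{c\eta^2}dF_k<\infty$ for some $c>0$. It has mean $b_k$, variance $\sigma_k$, and moment generating function $M_k$. The SGMoE is the case $F_k=\mathcal N(b_k,\sigma_k)$. We write $P$ for the law of $(x,y)$ and $P_N$ for the empirical measure of $N$ independent draws.

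We fix the softmax translation by
$$
w_k>0,\qquad \sum_kw_k=1,\qquad\sum_kw_k\omega_k=0.\tag{2}
$$
The pairs $\xi_k=(\omega_k,a_k)$ lie in a known cube $\Xi=[-B,B]^{2D}$. They are distinct, since two experts with the same pair form one expert with a mixed noise law. Put $S=\{\xi_1,\dots,\xi_{K_0}\}$. The following is assumed throughout.

**Condition A.** Some expert, labelled $1$, satisfies $a_1\ne a_k$ for all $k\ge2$.

**Paper Organization.** Section 2 introduces a linear residual and recalls the merge rule. Section 3 states the results and sketches the proofs. Section 4 discusses limitations, and Appendix A contains the full proofs.

**Notation.** Constants $c,C>0$, and those hidden in $\lesssim$, may depend on $P$, $B$ and $\mathcal X$, but never on the fitted measure or on $N$. For a measure $Q$ on $\mathcal X\times\mathbb R$, we write $Qf=\int f\,dQ$ and denote its marginals by $Q^x$ and $Q^y$. The closed ball of radius $r$ about the origin is $\mathbb B_r$.

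## 2 PRELIMINARIES

**Mixing Measures.** A fitted atom is $\theta=(\xi,b,\sigma)$ with $\xi=(\omega,a)$. It has gate slope $\omega$ and expert $\mathcal N(a^\top x+b,\sigma)$. Let $\mathcal P$ be the set of all compactly supported probability measures on $\Xi\times\mathbb R\times[0,\infty)$. For $t\in\mathbb C$, put
$$
E_t(\theta)=e^{tb+\sigma t^2/2},\qquad \zeta_t(\xi)=\omega+ta,\qquad U_G(x,t)=\int E_t\,e^{\zeta_t(\xi)^\top x}\,dG,\qquad V_G(x)=U_G(x,0).
$$
The SGMoE with mixing measure $G$ has conditional moment generating function $U_G/V_G$. That of the truth is $U_0/V_0$, where
$$
U_0(x,t)=\sum_kw_kM_k(t)e^{\zeta_t(\xi_k)^\top x},\qquad V_0(x)=U_0(x,0).
$$
We write $G^\circ$ for $G$ with its gate slopes translated to have mean zero.

**A Linear Residual.** Nguyen et al. (2023) and Do et al. (2025) clear the softmax denominator inside their proofs. We clear it in the estimator, and test against exponential instruments as in Bierens (1990). For $(s,t)\in\mathbb C^D\times\mathbb C$, define
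$$
\Psi_G(s,t)=e^{s^\top x}\big\{U_G(x,t)-V_G(x)e^{ty}\big\},\qquad \Delta_r(G)=\sup_{\|s\|\le r,\ |t|\le r}|P\Psi_G(s,t)|.
$$
The residual $\Psi_G$ is linear in $G$. Conditioning on $x$ gives
$$
P\Psi_G(s,t)=\mathbb E\Big[e^{s^\top x}\Big\{(U_G-U_0)(x,t)-(V_G-V_0)(x)\frac{U_0(x,t)}{V_0(x)}\Big\}\Big].\tag{3}
$$

**Fact 1.** *Let $f$ be entire on $\mathbb C^D$, and let $h$ be positive and bounded on $\mathcal X$. If $\mathbb E[e^{s^\top x}f(x)h(x)]=0$ for all real $\|s\|\le1$, then $f\equiv0$.*

Indeed, a compactly supported measure is determined by its Laplace transform on a ball, and the real zeros of a nonzero entire function form a Lebesgue null set.

**The Merge Rule.** The pairwise merge of Do et al. (2025) preserves the integrals of $1$, $\omega$, $b$, $a+\omega b$ and $\sigma+b^2$. Merging a set $L$ of atoms, in any order, therefore gives
$$
\hat w=G(L),\quad\hat\omega=\mathbb E_L\omega,\quad\hat b=\mathbb E_Lb,\quad\hat a=\mathbb E_La+\mathrm{Cov}_L(\omega,b),\quad\hat\sigma=\mathbb E_L\sigma+\mathrm{Var}_L(b),\tag{4}
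$$
where $\mathbb E_L$ is expectation under $G$ conditioned on $L$. We also record $\hat M(t)=\mathbb E_LE_t$.

## 3 CONVEX FITTING AND EXPERT AGGREGATION

### 3.1 Why Penalize the Router?

A wide model can fit the truth exactly without resembling it. Convolving its gate slopes with any compactly supported distribution multiplies $U_G$ and $V_G$ by the same factor. In addition, one noise law can be represented by many mixtures over $(b,\sigma)$. The rule (4) is insensitive to the second ambiguity. To remove the first, we use the weight decay
$$
R(G)=\int\|\omega\|^2\,dG,\qquad R_0=\sum_kw_k\|\omega_k\|^2,
$$
which is also linear in $G$.

### 3.2 A Width-Free Inverse Bound

Let $\mathbb A_k$ be the set of $\theta$ for which $\xi_k$ is the point of $S$ nearest to $\xi$, with ties broken by index. Define
$$
W=\int e^{2|b|+2\sigma}\,\mathrm{dist}(\xi,S)^2\,dG^\circ,\qquad A_k(t)=\int_{\mathbb A_k}E_t\,dG^\circ,\qquad H_k(t)=\int_{\mathbb A_k}E_t\,\zeta_t(\xi-\xi_k)\,dG^\circ.
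$$
Our Voronoi loss is
$$
\mathrm D(G)=W+\sum_{k=1}^{K_0}\sup_{|t|\le1}\big\{|A_k(t)-w_kM_k(t)|+\|H_k(t)\|\big\}.
$$
It does not require individual intercepts or variances to converge.

**Theorem 1 (Inverse bound at every width).** *There are $r,c,C>0$ such that, for all $G\in\mathcal P$,*
$$
c\,\mathrm D(G)\le R(G)-R_0+C\,\Delta_r(G).\tag{5}
$$

In particular, no exact fit has a smaller penalty than the truth. An exact fit with the same penalty has the true weights, gates, slopes and noise laws.

*Remark.* Condition A cannot be dropped. Take $D=1$, $B\ge3$ and standard normal noise, and write $z=e^x$. Give two different slopes the gate numerators $1+hz$ and $1+2hz$, which makes four experts. Multiplying both by $1-hz+2h^2z^2$ gives $1+h^2z^2+2h^3z^3$ and $1+hz+4h^3z^3$, a six-expert model with the same density. Its centered penalty is $h/2+O(h^2)$, whereas $R_0=3h/2+O(h^2)$. So (5) fails for small $h>0$.

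### 3.3 A Dendrogram for Wide Fits

To keep constants independent of the number of atoms, we build the tree from the root down, using the criterion of Ward (1963). Let $G$ be finitely supported. Level $1$ has one leaf, which holds all atoms of $G^\circ$.

A *cut* divides a leaf by thresholding one coordinate of $\xi$. If the two parts have masses $m_\pm$ and means $u_\pm$ in that coordinate, the *gain* of the cut is
$$
\frac{m_-m_+}{m_-+m_+}(u_+-u_-)^2.
$$
Level $\kappa+1$ is obtained from level $\kappa$ by a cut of largest gain. This gain is the height $\mathsf h^{(\kappa+1)}$, which is set to zero if no cut exists. Each leaf is summarized by (4).

We say that an output has *accuracy $\tau$* if it has exactly $K_0$ experts and, after relabelling, every $k$ satisfies
$$
|\hat w_k-w_k|+\|\hat\omega_k-\omega_k\|+\|\hat a_k-a_k\|+|\hat b_k-b_k|+|\hat\sigma_k-\sigma_k|+\sup_{|t|\le1}|\hat M_k(t)-M_k(t)|\le\tau.
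$$

**Lemma 1 (Heights and merged parameters).** *There are $c,C>0$ such that every finitely supported $G\in\mathcal P$ with $\mathrm D(G)\le c$ satisfies*
$$
\mathsf h^{(\kappa)}\ge c\quad(2\le\kappa\le K_0),\qquad \mathsf h^{(K_0+1)}\le C\,\mathrm D(G),
$$
*and its level $K_0$ has accuracy $C\,\mathrm D(G)$.*

### 3.4 Choosing the Number of Experts with One Quadratic Program

For $0<\lambda\le1$, let $\Theta_\lambda$ consist of the atoms with $\sigma=\lambda$ and with $(\xi,b)$ on a regular grid of mesh at most $\sqrt\lambda$ spanning $\Xi\times[-\log(e/\lambda),\log(e/\lambda)]$. Let $\|\cdot\|_\gamma$ be the $L^2$ norm on $\mathbb C^D\times\mathbb C$ with weight $e^{-\|s\|^2-|t|^4}$.

> **Algorithm 1 (Convex fit and merge).** Input: a data measure $\hat P$ and a value $\lambda$.
>
> 1. Over probability measures $G$ on $\Theta_\lambda$, minimize $J(G)=\|\hat P\Psi_G\|_\gamma^2+\lambda R(G)$ to within $\lambda^2$. Call the result $\hat G$.
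> 2. Build the dendrogram of $\hat G$, and set $\hat K=\min\{\kappa:\mathsf h^{(\kappa+1)}\le\sqrt\lambda\}$.
> 3. Return the merged leaves of level $\hat K$.

Step 1 is a convex quadratic program on a simplex. Its coefficients are explicit. If $m_j^G(x)$ is the $j$th conditional moment of $y$ under $G$, orthogonality of monomials gives
$$
\|\hat P\Psi_G\|_\gamma^2=\frac{\pi^{D+1}}2\sum_{\nu\in\mathbb N^D,\ j\ge0}\frac{\Gamma(\frac{j+1}2)}{\nu!\,(j!)^2}\Big(\hat P\big[x^\nu V_G(x)\{m_j^G(x)-y^j\}\big]\Big)^2.
$$
For $\lambda=N^{-1/2}$, the program needs $O(N^{(2D+1)/4}\log N)$ variables, whatever the value of $K_0$.

**Theorem 2 (Order selection and root-$N$ estimation).** *Run Algorithm 1 with $\hat P=P_N$ and $\lambda=N^{-1/2}$. For every $\beta>0$ there is $C_\beta$ such that, for all large $N$, with probability at least $1-\beta$ we have $\hat K=K_0$ and the output has accuracy $C_\beta N^{-1/2}$.*

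The grid has mesh $N^{-1/4}$, so the final accuracy comes from merging. In the Gaussian model, the classical one-step device then matches an oracle that knows $K_0$.

**Corollary 1 (Efficiency).** *Suppose that $F_k=\mathcal N(b_k,\sigma_k)$ with $\sigma_k>0$ and that the slopes are pairwise distinct. Parametrize the model with its last gate logit set to zero. One Newton step on the log-likelihood, started at the output of Theorem 2, gives an asymptotically normal estimator whose asymptotic covariance is the inverse Fisher information.*

### 3.5 Misspecified Regime

We first consider data drawn from
$$
P_\epsilon=(1-\epsilon)P+\epsilon\,P^x\otimes q,
$$
with $\epsilon$ and $q$ unknown. The contamination experiment of Do et al. (2025) is the case of a Laplace law $q$.

Suppose that the experts are Gaussian, with $(b_k,\sigma_k)$ in a known compact subset of $\mathbb R\times(0,\infty)$. We can then fix a Gaussian density $g$ and $\alpha\in(0,1)$ such that $\alpha\,\mathcal N(y\mid a_k^\top x+b_k,\sigma_k)\le g(y)$ for all $k$, $x\in\mathcal X$ and $y$. Define
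$$
\mathcal C(Q)=\alpha(Q-Q^x\otimes Q^y)+Q^x\otimes g.
$$
Below, $\bar P_N$ is the empirical measure of the observed sample after the responses are clipped to $[-T,T]$.

**Theorem 3 (Contamination).** *Fix $\beta>0$.*

*(a) In the Gaussian setting just described, assume that every $a_k\ne0$, and fix $\epsilon\in[0,1)$. Take*
$$
T=(\log N)^{3/5},\qquad \lambda=N^{-1/2}e^{2T^{3/2}},\qquad \hat P=\mathcal C(\bar P_N).
$$
*Run Algorithm 1, discard the leaves with $\|\hat a\|\le\sqrt\lambda$, and renormalize the weights. There are $C_\beta,N_0$, not depending on $q$, such that for $N\ge N_0$ the result has exactly $K_0$ experts and accuracy $C_\beta\lambda$ with probability at least $1-\beta$.*

*(b) In the general model (1), let an adversary replace at most $\epsilon N$ observations by arbitrary points of $\mathcal X\times\mathbb R$, where $0<\epsilon<1/2$. Take*
$$
T=(\log(1/\epsilon))^{3/5},\qquad \lambda=N^{-1/2}+\epsilon e^{T^{3/2}},\qquad \hat P=\bar P_N.
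$$
*There are $c_\beta,C_\beta>0$ such that, if $\lambda\le c_\beta$, Algorithm 1 has accuracy $C_\beta\lambda$ with probability at least $1-\beta$.*

**Interpretation.** In part (a), contamination causes no asymptotic bias, even when it makes up most of the sample and has no moments.

### 3.6 Stationary Points of the Likelihood

Let $\Theta=\Xi\times I\times I'$, with compact intervals $I\subset\mathbb R$ and $I'\subset(0,\infty)$. For a probability measure $G$ on $\Theta$, let $p_G(y\mid x)$ be its SGMoE density, and put $\mathcal F(G)=-P_N\log p_G+\lambda R(G)$. Call $G$ *stationary* if
$$
\frac{d}{dh}\mathcal F\big((1-h)G+h\delta_\theta\big)\Big|_{h=0+}\ge-\lambda^2\qquad\text{for all }\theta\in\Theta.\tag{6}
$$
This is an approximate form of the gradient condition of Lindsay (1983). It tests the insertion of one expert, so it is stronger than stationarity in a fixed-width parametrization.

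**Theorem 4 (Every stationary measure succeeds).** *Suppose that each $F_k$ is a Gaussian mixture with mixing measure on $I\times I'$, and let $\lambda^2=(\log N)^{2D+3}/N$. There is $C$, depending also on $\Theta$, such that the following holds for all large $N$ with probability at least $1-2/N$. For every finitely supported stationary $G$, Steps 2 and 3 of Algorithm 1 applied to $G$ give $\hat K=K_0$ and accuracy $C\lambda$.*

### 3.7 Proof Sketches

**Proof Sketch of Theorem 1.** For real $t$, the functions $U_G(\cdot,t)$ and $U_0(\cdot,t)$ are Laplace transforms of positive measures $\mu_t$ and $\mu_t^0$ on $\mathbb R^D$. An exact fit satisfies $\mu_t*\mu_0^0=\mu_0*\mu_t^0$. Large $t$ separates experts with different slopes, an effect also used by Kitamura and Laage (2018). The right side then contains an isolated copy of the fitted gate distribution $\mu_0$, centered at $\zeta_t(\xi_1)$.

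Test this copy against a truncation of $\|\zeta\|^2-R_0$. The right side gives a positive multiple of $R(G)-R_0$. On the left side, averaging over the true gates makes the test function nonnegative. It thus acts as a dual certificate in the spirit of De Castro and Gamboa (2012). Applying the same argument to limits of normalized errors gives (5).

**Proof Sketch of Theorems 2–4.** Each estimator satisfies an inequality of the form $c\Delta_r^2+\lambda(R-R_0)\le C\lambda^2$. Together with (5), this gives $\mathrm D\lesssim\lambda$, and Lemma 1 finishes the proof. For Theorem 3(a), the map $\mathcal C$ cancels $q$ and leaves a model of the form (1) with extra experts of slope zero. For Theorem 4, the derivative of the likelihood in the direction of the truth dominates a weighted divergence.

## 4 CONCLUSION

With router weight decay, the fit-and-merge approach needs no bound on the order, no global likelihood maximization, and no Gaussian noise assumption. Several limitations remain. The constants come from compactness and depend on the true model, so the rates are pointwise. The program is polynomial in $N$ for fixed $D$ but exponential in $D$, and we report no numerical experiments. Models in which every slope is repeated are excluded, and experts with identical $(\omega,a)$ are counted as one.

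---

# Supplementary Materials

## A PROOF OF MAIN RESULTS

### A.1 Proof of Theorem 1

Put $\rho=2B\sqrt D$ and $\bar\omega=\int\omega\,dG$. Centering leaves $\mathrm D$ unchanged and does not increase $R$. Also, $\Psi_{G^\circ}(s,t)=\Psi_G(s-\bar\omega,t)$, so $\Delta_r(G^\circ)\le\Delta_{r+\rho}(G)$. It therefore suffices to prove (5) on $\mathcal P^\circ=\{G^\circ:G\in\mathcal P\}$. All gate slopes, fitted or true, then lie in $\mathbb B_\rho$.

For real $t$, let $\mu_t$ be the image of the measure $E_t\,dG$ under $\zeta_t$. Let
$$
\mu_t^0=\sum_kw_kM_k(t)\,\delta_{\zeta_t(\xi_k)},\qquad S_t=\zeta_t(S).
$$
By Condition A, there is $t_*\ge2$ such that
$$
\|\zeta_t(\xi_k)-\zeta_t(\xi_1)\|>8\rho\qquad\text{for all }k\ge2\text{ and real }|t|\ge t_*.\tag{7}
$$
Fix such a $t$. Fix also a closed ball $\mathbb B$ containing $S_0$, $S_t$ and the supports of $\mu_0,\mu_t$ for all $G\in\mathcal P^\circ$. Let $\|\cdot\|_*$ be the dual norm of $C^2(\mathbb B)$, and put
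$$
d_t(G)=\|\mu_0-\mu_0^0\|_*+\|\mu_t-\mu_t^0\|_*.
$$

**Lemma 2.** *For each real $|t|\ge t_*$ there are $c_t,C_t>0$ such that $c_t\,d_t(G)\le R(G)-R_0+C_t\Delta_{|t|}(G)$ for all $G\in\mathcal P^\circ$.*

*Proof.* Otherwise there are $G_n\in\mathcal P^\circ$ with
$$
R(G_n)-R_0+n\Delta_{|t|}(G_n)<d_n/n,\qquad d_n:=d_t(G_n).
$$
Since $R(G)-R_0=(\mu_0-\mu_0^0)(\|\zeta\|^2)$, we have $|R(G_n)-R_0|\le Cd_n$. Hence $d_n>0$ and $\Delta_{|t|}(G_n)/d_n\to0$.

The space $C^2(\mathbb B)$ is separable. Along a subsequence, $(\mu_u^n-\mu_u^0)/d_n$ therefore converges weak-$*$ to a functional $\Lambda_u$, for $u\in\{0,t\}$. The limits have the following properties.

- **(P1)** $\Lambda_0(\varphi)$ depends only on the values of $\varphi$ on $\mathbb B_\rho$. It vanishes for affine $\varphi$, and $\Lambda_0(\|\zeta\|^2)\le0$.
- **(P2)** $\Lambda_t(\varphi)\ge0$ whenever $\varphi\ge0$ and $\varphi=0$ on $S_t$.

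**Step 1: The limits do not both vanish.** Fix $u\in\{0,t\}$, and let $\Pi_u(\zeta)=\prod_{z\in S_u}\|\zeta-z\|^2$. Then $\Pi_u\gtrsim\mathrm{dist}(\cdot,S_u)^2$. Choose finitely many polynomials $\varphi_i$ that form a Hermite interpolation basis for values and gradients on $S_u$.

By Taylor's theorem, any $\varphi$ in the unit ball of $C^2(\mathbb B)$ differs from its interpolant by at most $C\Pi_u$. Since $\mu_u\ge0$ and $\mu_u^0$ is supported on $S_u$,
$$
\|\mu_u-\mu_u^0\|_*\lesssim(\mu_u-\mu_u^0)(\Pi_u)+\sum_i|(\mu_u-\mu_u^0)(\varphi_i)|.
$$
Sum over $u$, divide by $d_n$, and pass to the limit. This shows that $\Lambda_0$ or $\Lambda_t$ is nonzero on some polynomial.

**Step 2: A convolution identity.** Let $\hat\Lambda_u(x)=\Lambda_u(e^{\zeta^\top x})$, an entire function of $x$. Divide (3) by $d_n$, and apply dominated convergence and then Fact 1 with $h=1/V_0$. This gives
$$
\hat\Lambda_t(x)V_0(x)=\hat\Lambda_0(x)U_0(x,t),\qquad x\in\mathbb C^D.\tag{8}
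$$
By Fourier uniqueness, $\Lambda_t*\mu_0^0=\Lambda_0*\mu_t^0$ as compactly supported distributions.

Write $z_1=\zeta_t(\xi_1)$. For smooth functions on $\mathbb R^D$, define
$$
\Lambda(\varphi)=\Lambda_t\big(\varphi(\cdot-z_1)\big),\qquad\tilde\psi(\zeta)=\sum_jw_j\,\psi(\zeta+\omega_j).
$$
Test the convolution identity against $\psi(\cdot-z_1)$, with $\psi$ supported in $\mathbb B_{6\rho}$. By (7) and (P1), the terms with $k\ge2$ vanish, so
$$
\Lambda(\tilde\psi)=w_1M_1(t)\,\Lambda_0(\psi).\tag{9}
$$
By (7) and (P2),
$$
\Lambda(\varphi)\ge0\quad\text{if }\varphi\ge0,\ \varphi(0)=0,\text{ and }\varphi\text{ is supported in }\mathbb B_{7\rho}.\tag{10}
$$

**Step 3: The certificate.** Let $\chi\ge0$ be smooth, equal to $1$ on $\mathbb B_{5\rho}$, and supported in $\mathbb B_{6\rho}$. Put
$$
\psi_*(\zeta)=\chi(\zeta)\,(\|\zeta\|^2-R_0).
$$
On $\mathbb B_{4\rho}$, the normalization (2) gives $\tilde\psi_*(\zeta)=\|\zeta\|^2$. Outside $\mathbb B_{4\rho}$ we have $\|\zeta+\omega_j\|^2>9\rho^2\ge R_0$ for all $j$, so $\tilde\psi_*\ge0$ there too. By (9), (10) and (P1),
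$$
0\le\Lambda(\tilde\psi_*)=w_1M_1(t)\,\Lambda_0(\|\zeta\|^2)\le0.
$$
Thus $\Lambda(\tilde\psi_*)=0$.

Now let $\varphi$ be any smooth function, and let $\ell$ be the first-order Taylor polynomial of $\tilde\varphi$ at $0$. By (2), $\tilde\ell=\ell$. Let $\psi$ be $\varphi-\ell$ multiplied by a smooth cutoff that equals $1$ on $\mathbb B_{2\rho}$ and is supported in $\mathbb B_{3\rho}$. Then $\tilde\psi$ is supported in $\mathbb B_{4\rho}$ and equals $\tilde\varphi-\ell$ on $\mathbb B_\rho$. Hence $|\tilde\psi|\le C_\varphi\tilde\psi_*$.

Applying (10) to $C_\varphi\tilde\psi_*\pm\tilde\psi$ gives $\Lambda(\tilde\psi)=0$. By (P1) and (9), $\Lambda_0(\varphi)=\Lambda_0(\psi)=0$. So $\hat\Lambda_0\equiv0$, and (8) gives $\hat\Lambda_t\equiv0$. Both functionals then vanish on all polynomials, which contradicts Step 1. ∎

*Proof of Theorem 1.* Let $\mathcal T=\{\pm(t_*+i):0\le i\le K_0\}$ and $r=t_*+K_0$. Put
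$$
\mathcal E=R(G)-R_0+\Big(1+\max_{t\in\mathcal T}C_t\Big)\Delta_r(G).
$$
Lemma 2 gives $\Delta_r(G)\le\mathcal E$ and $d_t(G)\lesssim\mathcal E$ for all $t\in\mathcal T$. We show that $\mathrm D(G)\lesssim\mathcal E$.

**The term $W$.** Testing against $\Pi_t$ gives
$$
\int E_t\,\mathrm{dist}(\zeta_t(\xi),S_t)^2\,dG\lesssim\mathcal E,\qquad t\in\mathcal T.\tag{11}
$$
Fix $\theta$, and consider the $K_0+1$ values $t\in\mathcal T$ that have the sign of $b$ (the positive ones if $b=0$). Each satisfies $E_t(\theta)\ge e^{2|b|+2\sigma}$. For two of them, $t\ne t'$, the nearest points of $S_t$ and $S_{t'}$ come from the same index $k$.

The linear map $(\zeta_t,\zeta_{t'})$ is invertible, so
$$
\mathrm{dist}(\xi,S)^2\le\|\xi-\xi_k\|^2\lesssim\mathrm{dist}(\zeta_t(\xi),S_t)^2+\mathrm{dist}(\zeta_{t'}(\xi),S_{t'})^2.
$$
Summing (11) over $\mathcal T$ gives $W\lesssim\mathcal E$.

**The remaining terms.** For complex $|t|\le2$ we have $|E_t|\le e^{2|b|+2\sigma}$. A Taylor expansion in $\xi$ on each cell gives, uniformly on $\mathcal X$,
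$$
(U_G-U_0)(x,t)=\sum_ke^{\zeta_t(\xi_k)^\top x}\big\{A_k(t)-w_kM_k(t)+H_k(t)^\top x\big\}+O(W).
$$
Moreover, $\sup_{\mathcal X}|V_G-V_0|\lesssim d_{t_*}(G)\lesssim\mathcal E$. By (3),
$$
\sup_{s\in\mathbb R^D,\ \|s\|\le1}\Big|\mathbb E\Big[e^{s^\top x}\sum_ke^{\zeta_t(\xi_k)^\top x}\big\{A_k(t)-w_kM_k(t)+H_k(t)^\top x\big\}\Big]\Big|\lesssim\mathcal E.\tag{12}
$$

The vectors $\zeta_t(\xi_k)$ are distinct for all but finitely many $t$. Choose a circle $|t|=r_0\in(1,2]$ that avoids these values. On this circle, Fact 1 and the linear independence of exponential monomials show that the left side of (12) is a norm of the coefficients $(A_k(t)-w_kM_k(t),H_k(t))_k$.

This norm depends continuously on $t$, so on the circle it dominates a fixed multiple of the Euclidean norm. The coefficients are therefore $O(\mathcal E)$ on the circle. They are entire in $t$, and the maximum principle extends the bound to $|t|\le1$. ∎

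### A.2 Proof of Lemma 1

**Step 1: Optimal cuts.** For a finitely supported positive measure $m$ on $\mathbb R$, let
$$
\phi(u,v)=\int\min\{(z-u)^2,(z-v)^2\}\,dm(z).
$$
The largest gain of a threshold cut is $\min_u\phi(u,u)-\min_{u,v}\phi(u,v)$. If this gain is positive, the two means $u<v$ of an optimal cut minimize $\phi$, and the cut sends each point to a nearest mean.

In that case, for any minimizer $u<v$, the midpoint $z_0=(u+v)/2$ carries no mass. Indeed, $u$ is optimal for its part however ties are assigned, so
$$
\int_{z<z_0}(z-u)\,dm=\int_{z\le z_0}(z-u)\,dm=0.
$$
Both sides of $z_0$ carry mass, since the gain is positive. An optimal cut may thus be placed at $z_0$.

**Step 2: The first $K_0$ levels.** We claim that, for some $c>0$, the bound $\mathrm D(G)\le c$ has two consequences. First, $\mathsf h^{(2)},\dots,\mathsf h^{(K_0)}\ge c$. Second, the leaves of level $K_0$ can be labelled so that $L_k$ contains every atom with $\|\xi-\xi_k\|\le c$.

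Suppose that $G_n$ violates the claim for $c=1/n$. The $\xi$-marginals of $G_n^\circ$ have supports in a fixed compact set and converge weakly to $\sum_kw_k\delta_{\xi_k}$. We prove the following by induction on $\kappa\le K_0$, passing to subsequences. The leaves of level $\kappa$ are cut out by boxes whose faces converge, each limiting box contains a point of $S$, and no point of $S$ lies on a limiting face.

This is clear for $\kappa=1$. Assume it for some $\kappa<K_0$. The measures restricted to the boxes converge weakly. The associated functions $\phi$ therefore converge locally uniformly, and the largest gains converge. Some limiting box contains two points of $S$, so $\mathsf h^{(\kappa+1)}$ has a positive limit.

Along a subsequence, the selected leaf and coordinate are constant, and the two means converge to a minimizer of the limiting $\phi$. By Step 1, the limiting midpoint avoids the points of $S$ in that box and has such points on both sides. This completes the induction.

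At level $K_0$, each limiting box contains exactly one point of $S$, in its interior. The claim then holds along the subsequence with a fixed positive constant, a contradiction.

**Step 3: Rates.** Decrease $c$ below half the minimum distance between points of $S$. Every atom on which $L_k$ and $\mathbb A_k$ disagree then has $\mathrm{dist}(\xi,S)\ge c$. Since a gain never exceeds the sum of squares within its leaf,
$$
\mathsf h^{(K_0+1)}\le\max_k\int_{L_k}\|\xi-\xi_k\|^2\,dG^\circ\lesssim W.
$$
For the same reason, replacing $\mathbb A_k$ by $L_k$ changes $A_k$ and $H_k$ by $O(W)$ on $|t|\le1$. After this replacement, (4) reads
$$
\hat w_k=A_k(0),\qquad\hat M_k=A_k/\hat w_k,\qquad\hat b_k=\hat M_k'(0),\qquad\hat\sigma_k=\hat M_k''(0)-\hat b_k^2,
$$
$$
\hat\omega_k-\omega_k=\frac{H_k(0)}{\hat w_k},\qquad\hat a_k-a_k=\frac{H_k'(0)-\hat b_kH_k(0)}{\hat w_k}.
$$
For small $c$ we have $\hat w_k\ge w_k/2$. Cauchy's estimates now give accuracy $C\,\mathrm D(G)$. ∎

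### A.3 Proof of Theorem 2

For a signed measure $Q$ on $\mathcal X\times\mathbb R$ with all exponential moments, define
$$
\|Q\|_{\mathrm L}=\sup_{\zeta\in\mathbb C^D,\ t\in\mathbb C}\big|Qe^{\zeta^\top x+ty}\big|\,e^{-\|\zeta\|^{3/2}-|t|^3}.
$$

**Lemma 3 (Deterministic guarantee).** *Let $\hat P$ be such a measure, with $\hat P^x$ a probability measure and $Z:=\|\hat P-P\|_{\mathrm L}\le1$. Then any $\hat G$ from Step 1 of Algorithm 1 satisfies $\mathrm D(\hat G)\lesssim\lambda+Z^2/\lambda$.*

*Proof.* Write $\Psi_\theta$ for $\Psi_{\delta_\theta}$. The definition of $Z$ gives
$$
|(\hat P-P)\Psi_\theta(s,t)|\lesssim Z\,(1+|E_t(\theta)|)\,e^{C\|s\|^{3/2}+C|t|^3}.\tag{13}
$$

**Step 1: A competitor on the grid.** Draw $k$ with probability $w_k$, draw $\eta\sim F_k$, and put $\theta=(\xi_k,\eta,0)$. Then $P\Psi_\theta$ has mean zero over this draw. Clip $\eta$ at $\pm\log(e/\lambda)$, round $(\xi_k,\eta)$ randomly and without bias to the corners of its grid cell, and set $\sigma=\lambda$. Let $G'$ be the law of the result. Unbiased rounding gives $R(G')\le R_0+C\lambda$.

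For $\sigma\le1$, the function $P\Psi_\theta(s,t)$ and its first two derivatives in $\theta$ are bounded by $Ce^{C\|s\|+C|t|^2+|t||b|}$. By sub-Gaussianity, $\mathbb Ee^{2|t||\eta|}\le Ce^{C|t|^2}$, and clipping occurs with probability $O(\lambda^2)$. Use Cauchy–Schwarz for the clipping, a second-order expansion for the rounding, and a first-order expansion in $\sigma$. This yields
$$
|P\Psi_{G'}(s,t)|\lesssim\lambda\,e^{C\|s\|+C|t|^2}.
$$
Also $\int|E_t|\,dG'\le Ce^{C|t|^2}$. With (13), we obtain $\|\hat P\Psi_{G'}\|_\gamma\lesssim\lambda+Z$.

Put $v=\|\hat P\Psi_{\hat G}\|_\gamma$. The inequality $J(\hat G)\le J(G')+\lambda^2$ becomes
$$
v^2+\lambda\{R(\hat G)-R_0\}\le C(\lambda^2+Z^2).\tag{14}
$$
In particular, $v\le C$.

**Step 2: From $\hat P$ to $P$.** Let $r$ be as in Theorem 1. The function $\hat P\Psi_{\hat G}$ is entire, so the mean value inequality bounds it by $Cv$ on $\{\|s\|\le r,\ |t|\le r\}$. Since $\hat P^x$ is a probability measure on $\mathcal X$,
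$$
\int E_{\pm r}\,d\hat G\lesssim\hat P^xU_{\hat G}(\cdot,\pm r)=\hat P\Psi_{\hat G}(0,\pm r)+\hat P\big[V_{\hat G}(x)e^{\pm ry}\big]\lesssim v+1+Z\lesssim1.
$$
For $|t|\le r$ we have $|E_t|\le E_r+E_{-r}$. Integrating (13) against $\hat G$ therefore gives $\Delta_r(\hat G)\lesssim v+Z$. By (5) and (14),
$$
c\lambda\,\mathrm D(\hat G)\le C(\lambda^2+Z^2)+C\lambda(v+Z)-v^2\lesssim\lambda^2+Z^2.\qquad∎
$$

**Lemma 4 (Sampling error).** *Let $Q_N$ be the empirical measure of $N$ independent draws from a law $Q$ on $\mathcal X\times\mathbb R$. If $y$ is sub-Gaussian under $Q$, then $\mathbb E\|Q_N-Q\|_{\mathrm L}\le C_QN^{-1/2}$. If $|y|\le T$, then $\mathbb E\|Q_N-Q\|_{\mathrm L}\le CN^{-1/2}e^{2T^{3/2}}$, with $C$ depending only on $\mathcal X$.*

*Proof.* For $u\ge0$, the exponential series gives
$$
u^j\le(j!)^{1/3}e^{u^3/3},\qquad u^j\le(j!)^{2/3}e^{2u^{3/2}/3}.\tag{15}
$$
Expand $e^{\zeta^\top x+ty}$ in monomials and apply (15) to $|t|$ and $\|\zeta\|$. Then
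$$
\mathbb E\|Q_N-Q\|_{\mathrm L}\le\sum_{\nu,j}\frac{(|\nu|!)^{2/3}}{\nu!\,(j!)^{2/3}}\,\mathbb E\big|(Q_N-Q)x^\nu y^j\big|\le\frac C{\sqrt N}\sum_j\frac{(Qy^{2j})^{1/2}}{(j!)^{2/3}},
$$
where we used $\sum_{|\nu|=m}1/\nu!=D^m/m!$.

In the sub-Gaussian case, $Qy^{2j}\le C_Q^{j+1}j!$, and the series converges. In the bounded case, (15) with $u=2T$ bounds its $j$th term by $2^{-j}e^{2T^{3/2}}$. ∎

*Proof of Theorem 2.* We prove a slightly more general statement: **if $\mathbb EZ\lesssim\lambda$ and $\lambda$ is small enough, then Algorithm 1 has accuracy $C_\beta\lambda$ with probability at least $1-\beta$.**

By Markov's inequality, $Z\le C\lambda/\beta\le1$ with probability at least $1-\beta$. On this event, Lemma 3 gives $\mathrm D(\hat G)\le C_\beta\lambda$. For small $\lambda$, Lemma 1 then gives
$$
\mathsf h^{(K_0+1)}\le\sqrt\lambda<\mathsf h^{(\kappa)}\qquad(2\le\kappa\le K_0).
$$
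Hence $\hat K=K_0$, and the accuracy follows from Lemma 1. For Theorem 2, the bound $\mathbb EZ\lesssim N^{-1/2}$ is Lemma 4. ∎

### A.4 Proof of Corollary 1

Suppose that the score vanishes almost surely in some parameter direction, which we denote by dots. Let $\pi_k(x)$ be the gate probabilities, let $\dot\ell_k(x)$ be the affine perturbation of the $k$th logit, and put $z_k=y-a_k^\top x-b_k$. Then
$$
\sum_k\pi_k(x)\,\mathcal N(z_k\mid0,\sigma_k)\Big\{\dot\ell_k(x)-\sum_j\pi_j(x)\dot\ell_j(x)+\frac{(\dot a_k^\top x+\dot b_k)z_k}{\sigma_k}+\frac{\dot\sigma_k(z_k^2-\sigma_k)}{2\sigma_k^2}\Big\}=0.
$$
For almost every $x$, the means are distinct. Distinct Gaussian densities are linearly independent over polynomials, so each brace vanishes identically in $y$. Thus $\dot\sigma_k$, $\dot a_k$ and $\dot b_k$ vanish, and every $\dot\ell_k$ equals $\dot\ell_{K_0}=0$. The Fisher information $\mathcal I$ is therefore nonsingular.

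Near the true parameter $\vartheta_0$, the derivatives of the log-density up to order three are bounded by a polynomial in $|y|$. Theorem 2 gives a starting point within $O_{\mathbb P}(N^{-1/2})$ of $\vartheta_0$. A Taylor expansion of the score shows that the Newton iterate equals
$$
\vartheta_0+\mathcal I^{-1}P_N\nabla\log p_{\vartheta_0}+o_{\mathbb P}(N^{-1/2}).
$$
The central limit theorem completes the proof. ∎

### A.5 Proof of Theorem 3

Since $|t||y|\le|t|^3+|y|^{3/2}$, and by sub-Gaussianity,
$$
\|\delta_{(x,y)}\|_{\mathrm L}\le Ce^{|y|^{3/2}},\qquad P\big[e^{|y|^{3/2}}\mathbf 1\{|y|>T\}\big]\le Ce^{-cT^2}.\tag{16}
$$

**Part (b).** First clip the clean sample, and then replace the corrupted points. By (16) and Lemma 4,
$$
\mathbb EZ\lesssim N^{-1/2}+e^{-cT^2}+\epsilon e^{T^{3/2}}\lesssim\lambda,
$$
because $T^2=(\log(1/\epsilon))^{6/5}$. The general statement in the proof of Theorem 2 applies.

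**Part (a).** Put $\alpha'=\alpha(1-\epsilon)$. A direct calculation gives
$$
P':=\mathcal C(P_\epsilon)=\alpha'P+(1-\alpha')\,P^x\otimes q',\qquad q'=\frac{g-\alpha'P^y}{1-\alpha'}.
$$
By the choice of $g$ and $\alpha$, the measure $q'$ is a sub-Gaussian probability law. It does not depend on $q$.

The law $P'$ has the form (1). Its experts are the original ones, with weights $\alpha'w_k$, together with experts at $(\omega_k,0)$ having weights $(1-\alpha')w_k$ and noise $q'$. Coincident pairs are pooled. The softmax denominator is still $V_0$, and (2) holds. Condition A holds because $a_1\ne0$.

Let a bar denote clipping of the response. The law $q$ cancels after clipping as well, so
$$
\mathcal C(\bar P_\epsilon)-P'=\alpha'\big\{(\bar P-P)-P^x\otimes(\bar P^y-P^y)\big\}.
$$
By (16), its norm is at most $Ce^{-cT^2}\lesssim N^{-1/2}$. Next,
$$
\mathcal C(\bar P_N)-\mathcal C(\bar P_\epsilon)=\alpha(\bar P_N-\bar P_\epsilon)+(\bar P_N^x-P^x)\otimes(g-\alpha\bar P_N^y)-\alpha P^x\otimes(\bar P_N^y-\bar P_\epsilon^y).
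$$

For a product measure, $\|\cdot\|_{\mathrm L}$ factors into a supremum over $\zeta$ and a supremum over $t$. The first and third terms thus have norm at most $C\|\bar P_N-\bar P_\epsilon\|_{\mathrm L}$. In the second term, the $x$-factor has mean $O(N^{-1/2})$, by Lemma 4 with $y\equiv0$, and the $y$-factor is at most $Ce^{T^{3/2}}$. Lemma 4 now gives $\mathbb E\|\hat P-P'\|_{\mathrm L}\lesssim\lambda$, uniformly in $q$.

The marginal $\hat P^x=\bar P_N^x$ is a probability measure. The general statement in the proof of Theorem 2 therefore recovers the experts of $P'$ with accuracy $C_\beta\lambda$. For large $N$, the rule $\|\hat a\|\le\sqrt\lambda$ discards exactly those of slope zero. Renormalizing removes the factor $\alpha'$. ∎

### A.6 Proof of Theorem 4

By assumption, the true conditional density is $p_0=p_{G_0}$ for a measure $G_0$ on $\Theta$ with $\xi$-marginal $\sum_kw_k\delta_{\xi_k}$. Put $u_\theta(x,y)=e^{\omega^\top x}\mathcal N(y\mid a^\top x+b,\sigma)$, so that $p_G=V_G^{-1}\int u_\theta\,dG$. On $\mathcal X$, all $V_G$ are bounded above and away from zero, uniformly in $G$.

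**Step 1: Stationarity controls a divergence.** The derivative in (6) equals
$$
-P_N\Big[\frac{u_\theta}{V_Gp_G}-\frac{e^{\omega^\top x}}{V_G}\Big]+\lambda\{\|\omega\|^2-R(G)\}.
$$
Integrating (6) against $G_0$ gives
$$
P_N\Big[\frac{V_0}{V_G}\Big(\frac{p_0}{p_G}-1\Big)\Big]+\lambda\{R(G)-R_0\}\le\lambda^2.
$$
Since $z-1\ge2(z-1)/(z+1)$ for $z\ge0$,
$$
P_Nf_G+\lambda\{R(G)-R_0\}\le\lambda^2,\qquad f_G:=2\,\frac{V_0}{V_G}\,\frac{p_0-p_G}{p_0+p_G}.\tag{17}
$$
The functions $f_G$ are uniformly bounded. Because $\int(p_0-p_G)\,dy=0$,
$$
Pf_G=\mathbb E\Big[\frac{V_0}{V_G}\int\frac{(p_0-p_G)^2}{p_0+p_G}\,dy\Big],\qquad Pf_G^2\lesssim Pf_G.\tag{18}
$$
Also, $P\Psi_G(s,t)=\mathbb E\big[e^{s^\top x}V_G\int e^{ty}(p_G-p_0)\,dy\big]$. The integral $\int e^{2r|y|}(p_0+p_G)\,dy$ is uniformly bounded, so Cauchy–Schwarz gives $\Delta_r(G)^2\lesssim Pf_G$.

**Step 2: A finite net.** We use moment matching, in the manner of Ghosal and van der Vaart (2001). Choose $C_1$ so that $\mathcal Y=\mathcal X\times\{|y|\le C_1\sqrt{\log N}\}$ has probability at least $1-N^{-2}$. On $\mathcal Y$ we have $p_0\ge N^{-C}$. Hence $f_G$ is an $N^C$-Lipschitz function of $\int u_\theta\,dG$ and $V_G$ there.

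For $(x,y)\in\mathcal Y$, the maps $\theta\mapsto u_\theta$ and $\theta\mapsto e^{\omega^\top x}$ are holomorphic and bounded by $N^C$ on a fixed product of Bernstein ellipses around the box $\Theta$. Their tensor Chebyshev coefficients of index $\nu$ are therefore at most $N^Ce^{-c|\nu|}$.

Consequently, there is a constant $C_2$ with the following property. If the Chebyshev moments of $G$ and $G'$ with $\max_i\nu_i\le C_2\log N$ agree to within $N^{-C_2}$, then $|f_G-f_{G'}|\le1/N$ on $\mathcal Y$. There are $O((\log N)^{2D+2})$ such moments, each in $[-1,1]$. So the class $\{f_G\}$ contains a $1/N$-net in supremum norm on $\mathcal Y$ with log-cardinality $O((\log N)^{2D+3})$.

**Step 3: Conclusion.** By Bernstein's inequality, (18) and a union bound, with probability at least $1-1/N$ every $f$ in the net satisfies $P_Nf\ge\frac12Pf-C\lambda^2$. With probability at least $1-1/N$, all observations lie in $\mathcal Y$. On the intersection of these events, the inequality extends to every $f_G$, with a larger $C$.

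By (17), every stationary $G$ then satisfies
$$
c\,\Delta_r(G)^2+\lambda\{R(G)-R_0\}\le C\lambda^2.
$$
Combining this with Theorem 1,
$$
c\lambda\,\mathrm D(G)\le C\lambda^2+C\lambda\Delta_r(G)-c\,\Delta_r(G)^2\lesssim\lambda^2.
$$
For large $N$, Lemma 1 gives $\hat K=K_0$ and accuracy $C\lambda$. ∎
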